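# No-Regret Learning in Unknown Games: A Proof by One Orthogonalization and One Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret guarantee of GP-MW, the algorithm of Sessa, Bogunovic, Kamgarpour and Krause for a player who sees only noisy rewards and her opponents' moves. The original proof imports three results: a confidence bound for kernel regression, a bound on the sum of posterior variances, and a high-probability bound for Hedge. We give a short proof that imports none of them. Once each noise variable has its own coordinate, a single Gram–Schmidt orthogonalization supplies all the linear algebra. The probabilistic part consists of two one-round inequalities and one application of Markov's inequality. The algorithm and its parameters are unchanged, no assumption is added, and the constants are explicit.

## 1 Introduction

A commuter who picks a route every morning learns her own travel time and can often see where the other drivers went. She does not learn how long the other routes would have taken. Sessa et al. [15] showed that this feedback suffices for learning when the reward function has bounded norm in a reproducing kernel Hilbert space (RKHS). Their algorithm GP-MW feeds Gaussian process (GP) upper confidence bounds to Hedge [5]. With $K$ actions and $T$ rounds, its regret is of order $\sqrt{T\log K}+\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain of the kernel.

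The argument in [15] is brief because most of the work is cited. It uses an RKHS confidence bound [1, Theorem 3.11], the information-gain calculation behind [16, Lemma 5.4], and the high-probability bound for Hedge [2, Corollary 4.2]. The first rests on self-normalized concentration in Hilbert space. The last combines the regret bound for Hedge with the Azuma–Hoeffding inequality.

In this paper, we prove the theorem from the definitions. Table 1 compares our route with those obtained by inserting existing confidence bounds into the argument of [15].

| | [15] with [1] | [15] with [4] | [15] with [12] | This paper |
|---|---|---|---|---|
| **Gaussian integral** | on the RKHS | on $\mathbb R^t$ | on $\mathbb R$ | on $\mathbb R$ |
| **Covariance operator and its inverse** | used | used | used | not used |
| **Pointwise error bound** | bias and noise separately | ellipsoid and duality | bias and noise separately | one Cauchy–Schwarz step |
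| **Sampled actions** | Hedge bound and Azuma | Hedge bound and Azuma | Hedge bound and Azuma | one symmetrization |

*Table 1: Ingredients of a complete proof of the GP-MW regret bound.*

**Related Work.** Li et al. [10] develop the pairing of optimism with a full-information learner into a general framework. The simplifications we know of concern the confidence bound, which is the hardest ingredient. Abbasi-Yadkori [1] proves it with a Gaussian mixture on a Hilbert space, and Chowdhury and Gopalan [3] prove a variant with a double mixture. Whitehouse et al. [18] truncate to finite dimension and pass to the limit. Neiswanger and Ramdas [13], Flynn and Reeb [4], and Kirschner et al. [8] mix likelihood ratios, following Robbins [14]. Our process $M_t$ is such a mixture, and the confidence radius we obtain already appears in [4].

The closest argument, and the most elementary one we know, is that of Maran and Szepesvári [12, Lemma C.2]. They verify the supermartingale property one round at a time with a scalar auxiliary Gaussian, as we do. Their process is built from the self-normalized noise $\langle S_t,V_t^{-1}S_t\rangle$, where $S_t$ is the noise-weighted sum of features and $V_t$ is the regularized covariance operator. That route needs rank-one updates of an inverse and a determinant, the operator form of the GP posterior, and a separate bias bound. Our proof has none of these steps.

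Our other tools also have precedents. The Cauchy–Schwarz step is the hypercircle inequality of Golomb and Weinberger [6]. Noise is treated as an extra kernel component in [7, Section 3.4] and, for deterministic error bounds, in [9]. Our Pythagorean identity is a geometric form of identities in the RKHS analysis of Srinivas et al. [16] and in Zhdanov and Kalnishkan [19]. Luo and Schapire [11] obtain high-probability Hedge bounds without Azuma's inequality by means of drifting games. Our symmetrization comes from a standard proof of Hoeffding's lemma, and the stopping argument is Ville's [17]. We keep the optimistic regret decomposition of [15] and the concavity estimate of [16].

**Contributions.** We give a self-contained proof of [15, Theorem 1]. What is new is the route, which saves work in three places.

- One orthogonalization yields both the determinant formula for the information gain and the pointwise error bound, with bias and noise handled together.
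- We bound the regret of the sampled actions directly, without first bounding the regret of the mixed strategies.
- One stopped potential controls both the noise and the sampling. Stopping also keeps the optimistic rewards in $[0,1]$. The Hedge bound cited in [15] requires this range, which is verified there only on the confidence event.

## 2 Problem Formulation

We fix one player of a repeated game and drop her index. She has a finite set $\mathcal A$ of $K$ actions, and her opponents' joint action lies in a set $\mathcal B$. Her reward function $f:\mathcal X=\mathcal A\times\mathcal B\to[0,1]$ is unknown to her. In round $t$ she plays $a_t$, the opponents play $b_t$, and we write $x_t=(a_t,b_t)$. Her regret is

$$
R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T\big(f(a,b_t)-f(x_t)\big).
$$

**Feedback model.** After round $t$ the player sees $b_t$ and $y_t=f(x_t)+\epsilon_t$. The opponents may adapt arbitrarily to earlier rounds. We write $\mathbb E_t$ for expectation conditional on rounds $1,\dots,t-1$ and on $b_t$. Moves are simultaneous, so under this conditioning $a_t$ follows the player's mixed strategy $w_t$.

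Conditionally on the same information and on $a_t$, the law of $\epsilon_t$ is $\sigma$-sub-Gaussian for some $\sigma>0$:

$$
\mathbb E_t\big[e^{c\epsilon_t}\mid a_t\big]\le e^{c^2\sigma^2/2}\qquad\text{for all }c\in\mathbb R. \tag{1}
$$

This covers the independent sub-Gaussian noise of [15].

**Regularity assumption on rewards.** Let $k$ be a positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal H$ be its RKHS. We assume $f\in\mathcal H$ and $\|f\|\le B$. With $k_x=k(x,\cdot)$, we use only the identities $\langle k_x,k_{x'}\rangle=k(x,x')$ and $\langle f,k_x\rangle=f(x)$.

Put $\mathbf K_t=[k(x_j,x_l)]_{j,l\le t}$, $\mathbf k_t(x)=[k(x_j,x)]_{j\le t}$ and $\mathbf y_t=[y_j]_{j\le t}$. The GP posterior mean and variance are

$$
\begin{aligned}
\mu_t(x)&=\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\\
\sigma_t^2(x)&=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(x),
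\end{aligned} \tag{2}
$$

with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

## 3 The GP-MW Algorithm

We recall the algorithm of [15]. The original update uses the losses $1-u_t(a)$, which give the same weights after normalization.

> **Algorithm 1 (GP-MW).** Parameters: $\eta$ and $(\beta_t)_{t\ge1}$. Let $w_1$ be uniform on $\mathcal A$. For $t=1,\dots,T$:
>
> 1. Draw $a_t\sim w_t$, then observe $b_t$ and $y_t$.
> 2. For each $a\in\mathcal A$, set $u_t(a)=\min\{1,\ \mu_{t-1}(a,b_t)+\beta_t\sigma_{t-1}(a,b_t)\}$.
> 3. Set $w_{t+1}(a)=w_t(a)e^{\eta u_t(a)}\big/\sum_{a'}w_t(a')e^{\eta u_t(a')}$.
> 4. Compute $\mu_t$ and $\sigma_t$ from (2).

The guarantee involves the maximum information gain

$$
\gamma_t=\sup_{x_1,\dots,x_t\in\mathcal X}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_t),\qquad \gamma_0=0 .
$$

**Theorem 1** ([15, Theorem 1], with explicit constants). *In the setting of Section 2, let $\delta\in(0,1)$, $\ell=\log(2/\delta)$ and $C_\sigma=8/\log(1+\sigma^{-2})$. Run GP-MW with $\beta_t=B+\sqrt{2(\gamma_{t-1}+\ell)}$ and $\eta=\sqrt{8\log K/T}$. With probability at least $1-\delta$,*

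$$
R(T)\le 2\sqrt{T\log K}+\sqrt{2T\ell}+\Big(B+\sqrt{2(\gamma_T+\ell)}\Big)\sqrt{C_\sigma T\gamma_T}. \tag{3}
$$

*In particular,*

$$
R(T)=\mathcal O\Big(\sqrt{T\log K}+\sqrt{T\log(2/\delta)}+B\sqrt{T\gamma_T}+\sqrt{T\gamma_T(\gamma_T+\log(2/\delta))}\Big).
$$

The $\mathcal O$ hides $C_\sigma$, as it does in [15], where the same constant enters through [16, Lemma 5.4].

The complete proof is in Appendix A. Its main idea is to join $f$ and the noise into one vector $\theta$, of which each $y_t$ is an exact linear measurement. The error $|f(x)-\mu_t(x)|$ is then at most $\sigma_t(x)$ times the length of the unmeasured part of $\theta$. Pythagoras' theorem expresses that length through a likelihood ratio $M_t$. A second process $W_t$ tracks the regret of the sampled actions against the rewards $u_t$. The bound (3) holds on every run in which $M_t+W_t$ never exceeds $2/\delta$.

### The case of continuous action sets

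The discretization argument of [15] applies without change.

**Corollary 1.** *Let $\mathcal A\subset[0,b]^d$ be compact, and let $f$ be $L$-Lipschitz in the player's action for the $\ell_1$ norm. Let $D\subset\mathcal A$ be a finite set such that every action is within $\ell_1$ distance $\sqrt{d/T}/L$ of $D$. Run GP-MW on $D$ as in Theorem 1, with $K=|D|$. With probability at least $1-\delta$, the regret against $\mathcal A$ is at most $\sqrt{dT}$ plus the right side of (3).*

For $|D|=(Lb\sqrt{dT})^d$, this gives [15, Corollary 1].

## 4 Conclusions

The regret bound of GP-MW follows from Gram–Schmidt orthogonalization, the convolution of two scalar Gaussians, and the inequalities of Cauchy–Schwarz, Jensen and Markov. The confidence bound holds at all outcomes for a deterministic reason, so the kernel need not be continuous and its RKHS need not be separable. The only random event to control is that one scalar process stays below a threshold.

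# Supplementary Material

## A Proof of Theorem 1

Let $p_v$ be the density of $\mathcal N(0,v)$, and define

$$
s_t=\sigma_{t-1}(x_t),\qquad z_t=y_t-\mu_{t-1}(x_t),\qquad 
M_t=\prod_{j=1}^t\frac{p_{\sigma^2+s_j^2}(z_j)}{p_{\sigma^2}(\epsilon_j)} .
$$

We need one lemma, which is deterministic.

**Lemma 1.** *For all $t\ge0$, all points $x_1,\dots,x_t,x\in\mathcal X$ and all real $\epsilon_1,\dots,\epsilon_t$,*

$$
\sum_{j=1}^t\log(1+\sigma^{-2}s_j^2)=\log\det(\mathbf I+\sigma^{-2}\mathbf K_t)\le2\gamma_t, \tag{4}
$$

$$
\big(f(x)-\mu_t(x)\big)^2\le\sigma_t^2(x)\,\big(B^2+2\gamma_t+2\log M_t\big). \tag{5}
$$

*Proof.* Work in the orthogonal sum $\mathcal H\oplus\mathbb R^t$, with $e_1,\dots,e_t$ the standard basis of $\mathbb R^t$. Set

$$
v_j=k_{x_j}+\sigma e_j,\qquad \theta=f+\sigma^{-1}\sum_{j=1}^t\epsilon_je_j .
$$

Then $\langle v_j,\theta\rangle=y_j$ and $\langle v_j,k_x\rangle=k(x_j,x)$, and the Gram matrix of $v_1,\dots,v_j$ is $\mathbf K_j+\sigma^2\mathbf I$. The projection of $k_x$ onto the span of $v_1,\dots,v_j$ therefore has coefficient vector $(\mathbf K_j+\sigma^2\mathbf I)^{-1}\mathbf k_j(x)$. Let $Q_j$ project onto the orthogonal complement of this span, with $Q_0$ the identity. The definitions (2) now read

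$$
f(x)-\mu_j(x)=\langle\theta,Q_jk_x\rangle,\qquad \sigma_j(x)=\|Q_jk_x\| . \tag{6}
$$

Apply Gram–Schmidt to $v_1,\dots,v_t$, without normalizing. Since $e_j$ is orthogonal to $\mathcal H$ and to $v_1,\dots,v_{j-1}$, the $j$-th vector is $q_j=Q_{j-1}v_j=Q_{j-1}k_{x_j}+\sigma e_j$, and its two summands are orthogonal. By (6),

$$
\|q_j\|^2=s_j^2+\sigma^2,\qquad \langle\theta,q_j\rangle=f(x_j)-\mu_{j-1}(x_j)+\epsilon_j=z_j .
$$

Gram–Schmidt preserves the Gram determinant, so $\det(\mathbf K_t+\sigma^2\mathbf I)=\prod_j(s_j^2+\sigma^2)$. This gives (4). By Pythagoras' theorem and the definition of $M_t$,

$$
\|Q_t\theta\|^2
=\|f\|^2+\sum_{j=1}^t\Big(\frac{\epsilon_j^2}{\sigma^2}-\frac{z_j^2}{\sigma^2+s_j^2}\Big)
=\|f\|^2+\sum_{j=1}^t\log(1+\sigma^{-2}s_j^2)+2\log M_t .
$$

By (4), this is at most $B^2+2\gamma_t+2\log M_t$. Applying Cauchy–Schwarz to $f(x)-\mu_t(x)=\langle Q_t\theta,Q_tk_x\rangle$ gives (5). ∎

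We turn to the theorem. If $K=1$ the regret is zero, so assume $K\ge2$. Put $\lambda=\eta+\sqrt{2\ell/T}$ and

$$
h_t=\frac1\eta\log\sum_{a}w_t(a)\,e^{\eta(u_t(a)-u_t(a_t))},\qquad 
W_t=\prod_{j=1}^te^{\lambda h_j-\lambda^2/2}.
$$

Our potential is $\Phi_t=M_t+W_t$. Both summands are positive, and $\Phi_0=2$.

**Step 1: $\mathbb E_tM_t\le M_{t-1}$.** Condition also on $a_t$, which fixes $x_t$ and $s_t$. Let $g\sim\mathcal N(\mu_{t-1}(x_t)-f(x_t),\,s_t^2)$ be an independent auxiliary variable, constant if $s_t=0$. Variances add under Gaussian convolution, so $p_{\sigma^2+s_t^2}(z_t)=\mathbb E_g\,p_{\sigma^2}(\epsilon_t-g)$. Hence

$$
\frac{M_t}{M_{t-1}}=\mathbb E_g\exp\Big(\frac{g\epsilon_t}{\sigma^2}-\frac{g^2}{2\sigma^2}\Big).
$$

For each fixed $g$, the exponential has mean at most $1$, by (1) with $c=g/\sigma^2$. Tonelli's theorem gives the claim.

**Step 2: $\mathbb E_tW_t\le W_{t-1}$ whenever $u_t\in[0,1]^K$.** The vectors $u_t$ and $w_t$ are determined by the earlier rounds and $b_t$, and $a_t\sim w_t$. Jensen's inequality for the power $\lambda/\eta\ge1$ gives

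$$
\begin{aligned}
\mathbb E_te^{\lambda h_t}
&\le\sum_{a,a'}w_t(a)w_t(a')\,e^{\lambda(u_t(a)-u_t(a'))}\\
&=\sum_{a,a'}w_t(a)w_t(a')\cosh\big(\lambda(u_t(a)-u_t(a'))\big)\le\cosh\lambda\le e^{\lambda^2/2}.
\end{aligned}
$$

The equality follows by exchanging $a$ and $a'$ and averaging.

**Step 3: stopping.** Let $\tau$ be the first $t\le T$ with $\Phi_t>2/\delta$, and let $\tau=\infty$ if there is none. If $1\le t\le\min\{\tau,T\}$, then $\log M_{t-1}\le\ell$. So (5) gives $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ on $\mathcal X$. Since $f\le1$, it follows that

$$
f(a,b_t)\le u_t(a)\le f(a,b_t)+2\beta_t\sigma_{t-1}(a,b_t)\qquad\text{for all }a\in\mathcal A. \tag{7}
$$

In particular $u_t\in[0,1]^K$, because $f\ge0$. Steps 1 and 2 therefore give $\mathbb E_t\Phi_t\le\Phi_{t-1}$ on the event $\{t\le\tau\}$, which is determined by the first $t-1$ rounds. Summing over $t$ yields $\mathbb E\,\Phi_{\min\{\tau,T\}}\le2$. By Markov's inequality, $\mathbb P(\tau\le T)\le\delta$.

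**Step 4: the regret when $\tau=\infty$.** On this event, (7) holds in every round and $\log W_T\le\ell$. Fix $a\in\mathcal A$. The update rule says that

$$
u_t(a)-u_t(a_t)=h_t+\frac1\eta\log\frac{w_{t+1}(a)}{w_t(a)} .
$$

We sum over $t$ and use $w_1(a)=1/K$, $w_{T+1}(a)\le1$ and $\lambda\ge\sqrt{2\ell/T}$:

$$
\sum_{t=1}^T\big(u_t(a)-u_t(a_t)\big)
\le\frac{\log K}{\eta}+\frac{\lambda T}{2}+\frac{\ell}{\lambda}
\le\frac{\log K}{\eta}+\frac{\eta T}{2}+\sqrt{2T\ell}.
$$

The first two terms on the right add up to $\frac5{\sqrt8}\sqrt{T\log K}\le2\sqrt{T\log K}$. By (7), $f(a,b_t)-f(x_t)\le u_t(a)-u_t(a_t)+2\beta_ts_t$. Therefore

$$
R(T)\le2\sqrt{T\log K}+\sqrt{2T\ell}+2\sum_{t=1}^T\beta_ts_t . \tag{8}
$$

By (4), appending a point cannot decrease the log-determinant. So $\gamma_t$ is nondecreasing, and $\beta_t\le B+\sqrt{2(\gamma_T+\ell)}$ for $t\le T$.

Finally, $s_t^2\le k(x_t,x_t)\le1$, so concavity of the logarithm gives $s_t^2\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}s_t^2)$. By Cauchy–Schwarz and (4),

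$$
2\sum_{t=1}^Ts_t\le2\Big(T\sum_{t=1}^Ts_t^2\Big)^{1/2}\le\sqrt{C_\sigma T\gamma_T}.
$$

Substituting these two bounds into (8) proves (3). ∎

## B Proof of Corollary 1

Replacing any $a\in\mathcal A$ by a nearest point of $D$ changes each reward $f(a,b_t)$ by at most $\sqrt{d/T}$. The regret against $\mathcal A$ thus exceeds the regret against $D$ by at most $\sqrt{dT}$. Appendix A bounds the regret against $D$ by (3) with $K=|D|$. Here $\gamma_t$ may be computed on all of $\mathcal A\times\mathcal B$, because the proof uses only that $\gamma_t$ is nondecreasing and satisfies (4). ∎
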